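# Tight Exponents and a Critical Seed Budget for Welfare-Based Robust Fair Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Fair Influence Maximization (RFIM), introduced by Gao and Ito, asks for $k$ seeds in an $n$-node network that perform well under each of $l$ community partitions. For the welfare objective with a common parameter $\alpha$, they prove hardness of approximation within roughly $n^{1/4}$ and give a bicriteria algorithm with about $k\ln l$ seeds. We determine how far both results can be improved, for every fixed rational $\alpha\in(0,1)$ and polynomially many partitions into disjoint communities. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the best exponent of the multiplicative approximation factor is $1-\alpha$. It drops to $\alpha(1-\alpha)\le 1/4$ when every partition has at most $r$ communities, for a constant $r\ge2$. More generally, we find the exact exponent whenever $k$ and $r$ are fixed powers of $n$. For such $k$ our bounds agree up to polylogarithmic factors under the randomized Exponential Time Hypothesis. The answer has a critical budget $k^*=n^{(1-\alpha)/(2-\alpha)}$ that does not depend on $r$. If $k$ is a smaller power of $n$, then $(1-\delta)k\ln l$ seeds still incur a polynomial loss, even on disjoint stars with two communities per partition. If $k$ exceeds $k^*$ by a suitable polylogarithmic factor, then $k$ seeds achieve the ratio $(1-1/e)^2-\varepsilon$, and $O(k\log(1/\varepsilon))$ seeds achieve $1-1/e-\varepsilon$.

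**Key Words and Phrases:** Fair Influence Maximization, Robust Optimization, Hardness of Approximation, Bicriteria Algorithms

## 1 Introduction

Whether a seeding campaign is fair depends on how the population is divided into communities, and several divisions may be reasonable. Gao and Ito [5] model this with the RFIM problem. Each partition $P_q$ defines a fair influence function $\sigma_q$. A seed set is scored by the smallest fraction of the optimum that it attains for any $\sigma_q$.

The most structured case they study is the welfare objective of [14], with one parameter $\alpha$ shared by all communities. They show that even this case is NP-hard to approximate within about $n^{1/4}$ using $(1-\delta)k\ln l$ seeds [5, Theorem 3.2]. Their algorithm S-HIST uses $\lceil k\ln(6l/\varepsilon)\rceil$ seeds and attains a $1-1/e$ fraction of the optimum, up to an additive $\varepsilon$ [5, Theorem 4.1].

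This leaves two questions. Is $1/4$ the right exponent? For which budgets is the factor $\ln l$ needed? General results on robust submodular maximization answer neither, because the functions $\sigma_q$ are closely related. They evaluate the same cascade and differ only in how the nodes are grouped. The following informal calculation shows why this matters.

**Example 1.1 (A cube-root budget).** Let $\alpha=1/2$, so a community $C$ with $x$ active nodes contributes $\sqrt{|C|x}$. Take disjoint stars of $J$ nodes each, together with about $n$ isolated nodes. In each partition, the isolated nodes and a few stars form one community, and the other stars form a second.

Seeding one of those few stars earns about $\sqrt{nJ}$. Doing so for every partition is a set cover problem. Without solving it, we can earn $kJ$ from arbitrary stars, or about $\sqrt{nk}$ from random nodes. So set cover matters only if $k\ll J\ll n/k^2$, which requires $k\ll n^{1/3}$. The largest gap, at $J=\sqrt{n/k}$, is $n^{1/4}/k^{3/4}$.

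We show that this calculation gives the right answer for all networks when there are few communities. With more communities, three further regimes appear. Suppose every partition has at most $r$ communities, and define

$$k^*=n^{\frac{1-\alpha}{2-\alpha}},\qquad X(t)=n^{\alpha(1-\alpha)}\,t^{(1-\alpha)^2},\qquad t_0=\max\{k,\min\{r,k^*\}\},$$

$$\Gamma_1=\frac{X(t_0)}{k},\qquad \Gamma_2=\frac{X(r)}{k^{2-\alpha}},\qquad \Gamma=\max\{\Gamma_1,\Gamma_2\}.\tag{1}$$

Our upper and lower bounds both scale as $\max\{1,\Gamma\}$. Table 1 illustrates the formula.

**Table 1. The factor $\Gamma$ for $\alpha=1/2$ and $k\le k^*=n^{1/3}$**

| Communities per partition | $\Gamma$ |
|---|---|
| $2\le r\le k$ | $n^{1/4}/k^{3/4}$ |
| $k\le r\le n^{1/3}$ | $(nr)^{1/4}/k$ |
| $n^{1/3}\le r\le n^{1/3}k^2$ | $n^{1/3}/k$ |
| $n^{1/3}k^2\le r\le n$ | $(nr)^{1/4}/k^{3/2}$ |

**Remark 1 (Scope).** All results concern disjoint communities and one fixed $\alpha$. Like the hardness theorem of [5], our lower bounds are multiplicative. They do not exclude guarantees with a constant additive error. Our algorithms run in polynomial time, with a degree that depends on $\alpha$, and we make no claim about their practical speed.

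Write $L=\ln(4nl)$. We prove the following, where $C$ denotes a sufficiently large constant.

1. **Lower bound.** Let $k$ and $r$ be fixed powers of $n$, with $k$ a smaller positive power than $k^*$. Then the factor $\Gamma/n^{\varepsilon}$ is NP-hard to achieve, even with $(1-\delta)k\ln l$ seeds. With $O(k)$ seeds, the Exponential Time Hypothesis (ETH) excludes $\Gamma/\log^{C}n$ (Theorem 3.2).
2. **Matching algorithm.** For $k\ge CL$, a randomized algorithm achieves the factor $O(1+\Gamma L^{2-\alpha})$ with $k$ seeds (Theorem 4.1).
3. **Critical budget.** For $k\ge Ck^*L^{1/\alpha}$ and constant $\beta\ge1$, it achieves the ratio $(1-1/e)(1-e^{-\beta})-\varepsilon$ with $\beta k$ seeds (Corollary 4.2).
4. **Unrestricted budgets.** With $n^\gamma$ communities, the optimal exponent over all $k$ is $\alpha(1-\alpha)+(1-\alpha)^2\gamma$, unless $\mathrm{NP}=\mathrm{RP}$ (Corollary 4.6). So the exponent $1/4$ cannot be raised for boundedly many communities. For arbitrary partitions it is $1/2$ at $\alpha=1/2$ and tends to $1$ as $\alpha\to0$.

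**Organization:** Section 2 discusses earlier work. Section 3 defines the problem and states the lower bound. Section 4 gives the algorithms, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 Fair Influence Maximization

Kempe et al. [8] established the submodular formulation of influence maximization. Tsang et al. [17] studied group fairness, and Rahmattalabi et al. [14] proposed the welfare objective used here. Rui et al. [15] made its optimization scalable. These works fix one community structure. Gao and Ito [5] introduced uncertainty over partitions, and theirs are the strongest earlier bounds for RFIM that we know.

### 2.2 Robust Influence Maximization

He and Kempe [6] studied the worst-case ratio over $l$ diffusion models. They proved $n^{1-\varepsilon}$ hardness with $(1-\delta)k\ln l$ seeds and adapted the saturation algorithm of Krause et al. [9]. Anari et al. [1] extended bicriteria guarantees to other constraints.

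We follow [5, 6, 9] in representing each element of a set cover instance by a scenario. In [6], a scenario can switch edges off. Here it can only regroup nodes. Our set systems adapt the reduction of Feige [4] and Moshkovitz [10], and rely on Dinur and Steurer [3]. The two embeddings into partitions are the new part of the lower bound.

### 2.3 Multiobjective Submodular Maximization

Constant-factor approximations without extra elements are known for constantly many objectives [2], and when $k$ exceeds $l$ by logarithmic factors [16, 17, 18]. They are also known when every marginal gain is a small fraction of the target; see Spaeh and Miyauchi [16, Theorem 4.2]. Our Lemma 4.4 is a deterministic version of that principle, proved by pessimistic estimators [13].

Udwani [18] and Spaeh and Miyauchi [16] obtain small marginals by first selecting the valuable elements of each objective, at a cost proportional to at least $l$. Our main algorithmic step, Lemma 4.3, bounds the marginals of all partitions with one set of $O(\varepsilon k)$ seeds. It applies when $l$ is far larger than $k$.

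## 3 Problem Definition

### 3.1 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes under the Independent Cascade model. A realization keeps each edge independently with its given probability. Let $p_u(S)$ be the probability that $u$ is reachable from $S$. Each $p_u$ is monotone and submodular [8].

We write $f(v\mid S)=f(S\cup\{v\})-f(S)$. A *greedy step* for $f$ adds a node of largest marginal gain. Let $f$ be monotone and submodular with $f(\emptyset)=0$. Then $k$ greedy steps attain a $1-1/e$ fraction of the best value of a $k$-set [12]. If $B$ contains the nodes chosen in $b$ greedy steps, then

$$f(v\mid B)\le f(B)/b\qquad\text{for all }v,\tag{2}$$

since each of the $b$ gains is at least $f(v\mid B)$.

### 3.2 Welfare-Based RFIM

Fix a rational $\alpha\in(0,1)$. An instance consists of $G$, a budget $1\le k\le n$, and explicitly listed partitions $P_1,\dots,P_l$ of $V$. Each partition has at most $r$ communities, where $2\le r\le n$. For a family $\mathcal C$ of disjoint communities, put

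$$\sigma_{\mathcal C}(S)=\sum_{C\in\mathcal C}|C|^{1-\alpha}\Big(\sum_{u\in C}p_u(S)\Big)^{\alpha}.$$

This function is monotone and submodular [14]. Let $\sigma_q=\sigma_{P_q}$, and define

$$\mathrm{OPT}_q=\max_{|S|\le k}\sigma_q(S),\qquad \rho(S)=\min_{q\in[l]}\frac{\sigma_q(S)}{\mathrm{OPT}_q},\qquad \rho^\circ=\max_{|S|\le k}\rho(S).$$

An algorithm achieves *factor* $\varphi$, or *ratio* $1/\varphi$, if its output satisfies $\rho(S)\ge\rho^\circ/\varphi$. The benchmarks $\mathrm{OPT}_q$ and $\rho^\circ$ always use $k$ seeds, even when the algorithm may use more.

Two functions that do not depend on the partitions control every $\sigma_q$:

$$\mathrm{Inf}(S)=\sum_{u\in V} p_u(S),\qquad W(S)=\sum_{u\in V} p_u(S)^\alpha .$$

**Lemma 3.1.** *Let $\mathcal C\subseteq P_q$ contain $M$ nodes in total. For all $S$ and $v$:*

1. $|S|\le \mathrm{Inf}(S)\le W(S)\le\sigma_q(S)\le n^{1-\alpha}\mathrm{Inf}(S)^\alpha\le n$.
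2. $\sigma_{\mathcal C}(v\mid S)\le M^{1-\alpha}\,\mathrm{Inf}(v\mid S)^\alpha$.
3. *If every community in $\mathcal C$ has size at most $z$, then $\sigma_{\mathcal C}(v\mid S)\le z^{1-\alpha}\,W(v\mid S)$.*

### 3.3 Hardness

The function $X$ in (1) is increasing and satisfies

$$X(k^*)=k^*=(n/k^*)^{1-\alpha},\qquad X(n)=n^{1-\alpha},\qquad X(k)/k=(k^*/k)^{\alpha(2-\alpha)}.$$

In particular $\Gamma_2\le(k^*/k)^{2-\alpha}$. For every $r$, it follows that

$$\Gamma>1\ \text{ if }k<k^*,\qquad \Gamma=(k^*/k)^{\alpha(2-\alpha)}\le 1\ \text{ if }k\ge k^*.\tag{3}$$

Let $\kappa^*=\frac{1-\alpha}{2-\alpha}$. For $k=\lceil n^\kappa\rceil$ and $r=\max\{2,\lceil n^\gamma\rceil\}$, we have $\Gamma=\Theta(n^\theta)$, where

$$\theta=\alpha(1-\alpha)+\max\Big\{(1-\alpha)^2\max\{\kappa,\min\{\gamma,\kappa^*\}\}-\kappa,\ \ (1-\alpha)^2\gamma-(2-\alpha)\kappa\Big\}.\tag{4}$$

The exponent $\theta$ is positive exactly when $\kappa<\kappa^*$.

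**Theorem 3.2 (Hardness below the critical budget).** *Fix rationals $\alpha\in(0,1)$, $\kappa\in(0,\kappa^*)$ and $\gamma\in[0,1]$. Consider instances with $k=\lceil n^\kappa\rceil$, $r=\max\{2,\lceil n^\gamma\rceil\}$ and $l=n^{O(1)}$, whose graph consists of disjoint out-stars with edge probability $1$ and isolated nodes.*

*(a) Let $\delta,\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves factor $n^{\theta-\varepsilon}$ with $\max\{k,(1-\delta)k\ln l\}$ seeds.*

*(b) There is an absolute constant $C$ such that, under ETH [7] and for every constant $\beta\ge1$, no polynomial-time algorithm achieves factor $n^\theta/\log^C n$ with $\beta k$ seeds.*

*For bounded-error randomized algorithms, the same statements hold under $\mathrm{NP}\ne\mathrm{RP}$ and randomized ETH, respectively.*

Each term of $\Gamma$ has its own construction. For $\Gamma_1$, a useful star is spread evenly over communities that together contain most of the network. For $\Gamma_2$, it lies in one community that is small enough for the algorithm's other seeds to miss.

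## 4 Method

### 4.1 The Algorithm

Algorithm 1 has two phases. The first builds a small base set $B$ without looking at the partitions. The second guesses a target for each partition and greedily reduces a high power of the shortfalls. With exponent $\nu=1$, this would be the saturation objective of [5, 9], restricted to the partitions in $Q$.

**Algorithm 1** (budget factor $\beta\ge1$, accuracy $\varepsilon\le1/8$)

1. Set $b=\lfloor\varepsilon k\rfloor$, $m=\lfloor\beta k\rfloor-3b$, $\nu=\lceil L/\varepsilon\rceil$ and $\lambda=\varepsilon^2/\nu$.
2. Obtain $B_1$ by $b$ greedy steps for $\mathrm{Inf}$, and $B_2$ by $b$ greedy steps for $W$.
3. Put each node into $R$ independently with probability $\xi=b/(2n)$. If $|R|>b$, reset $R=\emptyset$. Let $B=B_1\cup B_2\cup R$.
4. For each $q$, let $g_q$ be the value reached by $k$ greedy steps for $\sigma_q$.
5. For each $\tau\in\{1,1-\varepsilon,(1-\varepsilon)^2,\dots\}$ with $\tau\ge(1-\varepsilon)/n$:
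   - Let $Q=\{q:\sigma_q(v\mid B)\le\lambda\tau g_q\text{ for all }v\}$.
   - For $q\in Q$, let $f_q(A)=\min\{1,\sigma_q(B\cup A)/(\tau g_q)\}$.
   - Starting from $A=\emptyset$, repeat $m$ times: add a node that minimizes $\Phi(A)=\sum_{q\in Q}(1-f_q(A))^\nu$.
   - Let $S_\tau=B\cup A$.
6. Return the set $S_\tau$ that maximizes $\min_{q\in[l]}\sigma_q(S_\tau)/g_q$.

**Theorem 4.1.** *Fix $\alpha$, $\beta\ge1$ and $\varepsilon>0$. There are constants $C,c>0$ and a randomized polynomial-time algorithm with the following property. On every instance with $k\ge CL$, it returns a set $S$ of at most $\beta k$ seeds that, with probability at least $1-1/n$, satisfies*

$$\rho(S)\ge\min\Big\{(1-1/e)(1-e^{-\beta})-\varepsilon,\ \frac{c}{\Gamma L^{2-\alpha}}\Big\}\,\rho^\circ .$$

With $\beta=1$, this is the factor $O(1+\Gamma L^{2-\alpha})$. For polynomial $l$, it matches Theorem 3.2(b) up to a polylogarithmic factor.

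If $k\ge Ck^*L^{1/\alpha}$, then (3) gives $\Gamma L^{2-\alpha}\le C^{-\alpha(2-\alpha)}$. For large $C$, the first term of the minimum is then the smaller one.

**Corollary 4.2 (Above the critical budget).** *Fix $\alpha$, $\beta\ge1$ and $\varepsilon>0$. There is a constant $C$ such that, whenever $k\ge Ck^*L^{1/\alpha}$, the algorithm achieves the ratio $(1-1/e)(1-e^{-\beta})-\varepsilon$ with $\beta k$ seeds, with probability at least $1-1/n$.*

In this range, $k$ seeds give $(1-1/e)^2-\varepsilon$. Taking $\beta=O(\log(1/\varepsilon))$ gives $1-1/e-\varepsilon$, the ratio of S-HIST, with a budget factor independent of $l$.

### 4.2 The Two Phases

After the first phase, a partition can gain much from one more seed only if it already has substantial value.

**Lemma 4.3 (Base set).** *Suppose $b\ge64L$. There is $\Lambda=O(\Gamma L^{1-\alpha})$ such that, with probability at least $1-3/(4n)$,*

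$$\sigma_q(v\mid B)\le\Lambda\,\sigma_q(B)\qquad\text{for all }q\in[l],\ v\in V.$$

The second phase handles all partitions with small marginal gains together.

**Lemma 4.4 (Small marginals).** *Let $f_q:2^V\to[0,1]$, $q\in Q$, be at most $l$ monotone submodular functions with all marginal gains at most $\lambda$. Suppose that $\nu\le k$ and that some set of at most $k$ nodes has value $1$ for all of them. Then $m$ greedy steps on $\Phi$ produce a set $A$ with*

$$f_q(A)\ge1-e^{\varepsilon}\big(e^{-(1-\varepsilon)m/k}+\varepsilon\big)\qquad\text{for all }q\in Q.$$

### 4.3 Unrestricted Budgets

A simpler algorithm covers all budgets, including $k<CL$.

**Proposition 4.5.** *Fix $\alpha$ and $\varepsilon>0$. A randomized polynomial-time algorithm achieves factor $O(n^\varepsilon X(r))$ with $k$ seeds on every instance, with probability at least $1-1/n$.*

Letting $\kappa\to0$ in (4) and applying Theorem 3.2(a) gives the matching lower bound.

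**Corollary 4.6.** *Fix rationals $\alpha\in(0,1)$ and $\gamma\in[0,1]$. Let $r=\max\{2,\lceil n^\gamma\rceil\}$, leave $k$ unrestricted, and put $\theta_0=\alpha(1-\alpha)+(1-\alpha)^2\gamma$. For all $\delta,\varepsilon\in(0,1)$, factor $O(n^{\theta_0+\varepsilon})$ is achievable in randomized polynomial time with $k$ seeds. Factor $n^{\theta_0-\varepsilon}$ is NP-hard to achieve, even with $\max\{k,(1-\delta)k\ln l\}$ seeds.*

The statement of [5, Theorem 3.2] does not specify the common value of $\alpha$. By Corollary 4.6, it cannot hold for a fixed $\alpha>3/4$ unless $\mathrm{NP}=\mathrm{RP}$. We therefore read it as letting the reduction choose $\alpha$. With that freedom, its exponent improves from $1/4-\varepsilon$ to $1-\varepsilon$.

### 4.4 Complexity

Both algorithms evaluate their objectives on one fixed sample. Let $\eta=(\varepsilon/n)^{1/\alpha}$, draw $\lceil(n+\ln(8n^2))/\eta^2\rceil$ realizations, and replace each $p_u(S)$ by its empirical frequency. By Hoeffding's inequality and a union bound over all pairs $(u,S)$, every error is at most $\eta$ with probability at least $1-1/(4n)$.

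Since $|x^\alpha-y^\alpha|\le|x-y|^\alpha$, each $\sigma_q(S)$ then changes by at most $n\eta^\alpha=\varepsilon$. Nonempty sets have value at least $1$, so every value of $\rho$ changes by a factor $1\pm O(\varepsilon)$. The empirical functions are still monotone and submodular, and they satisfy Lemma 3.1. We may therefore analyze the algorithms as if evaluation were exact. As usual, we ignore the negligible error from computing real powers to polynomially many bits.

Algorithm 1 makes $O(\varepsilon^{-1}\beta knl\log n)$ evaluations, each in polynomial time.

## 5 Conclusion and Future Work

For a common welfare parameter and polynomially many partitions, formula (1) gives the approximation exponent of RFIM, assuming $\mathrm{NP}\ne\mathrm{RP}$. The number of communities determines how large the loss is at small budgets. It does not change the budget $n^{(1-\alpha)/(2-\alpha)}$ at which the polynomial loss ends.

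We leave open the exact logarithmic factors near $k^*$ and the case of different parameters for different communities. It would also be useful to implement Algorithm 1 with reverse influence sampling.

## Appendix A: Proof of Theorem 3.2

In this appendix, $s$ is sufficiently large. Implicit constants may depend on the fixed parameters, including the integer $D$ below.

### A.1 Two Known Results

A *label cover* instance is a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to that of its right endpoint. The *value* is the largest fraction of edges that one labeling satisfies.

**Fact A.1** (Dinur and Steurer [3, Corollary 1.4]). *For label cover instances of size $s$, with $|\mathcal E|,|\Sigma|\le s$, it is NP-hard to distinguish value $1$ from value at most $1/\log^3s$.*

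**Fact A.2** (Naor, Schulman and Srinivasan [11]; see also [4, Section 3]). *Fix an integer $D\ge2$, and let $|\Sigma|,T\le s$. There is a family $\mathcal Z$ of functions $\Sigma\to[D]$ with*

$$|\mathcal Z|\le\Big(\frac{D}{D-1}\Big)^{T}T^{O(\log T)}\log s$$

*and the following property. For any disjoint $Y_1,\dots,Y_D\subseteq\Sigma$ of total size at most $T$, some $z\in\mathcal Z$ avoids the value $i$ on $Y_i$ for every $i$. The family can be constructed deterministically in time polynomial in $s$ and this size bound.*

### A.2 Set Systems with Few Sets

We need set cover instances in which the number of sets is not much larger than $k$.

**Lemma A.3.** *Take a label cover instance of size $s$, an integer $k\ge s^2$, and $1\le\beta=O(\log s)$. Let $T=\lceil(D+2)\beta\rceil$. In time polynomial in $k$, one can construct a set system such that:*

1. *It has at most $sk$ sets and at most $(sk)^D|\mathcal Z|$ elements. Each element lies in at most $Ds$ sets.*
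2. *If the value is $1$, there is a cover with at most $k$ sets.*
3. *If there is a cover with at most $\beta k$ sets, the value is at least $1/((D+2)D^2T^2)$.*

*Proof.* Give each left vertex $u$ exactly $\lfloor k/|\mathcal E|\rfloor\deg(u)$ clones. Their total number $k_1$ satisfies $k\ge k_1\ge k-s\ge kD/(D+1)$. A *port* at a right vertex $w$ is a pair $(e,c)$, where $e$ is an edge at $w$ and $c$ is a clone of its left endpoint. There are at most $sk$ ports.

An element consists of $D$ ports $(e_1,c_1),\dots,(e_D,c_D)$ at a common right vertex, with repetitions allowed, and a function $z\in\mathcal Z$. There is one set $(c,y)$ for each clone $c$ and label $y$. It contains the element if $c=c_i$ and $z(\pi_{e_i}(y))=i$ for some $i$. Part 1 follows.

For part 2, take a labeling that satisfies all edges. For each clone, select the set given by the label of its vertex. In any element, all $D$ ports project to the same label $y'$. The port with index $z(y')$ covers the element.

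For part 3, let $Y(c)$ be the set of labels $y$ such that $(c,y)$ is in the cover. Let $w$ be the right endpoint of a uniform edge. Draw $D$ ports at $w$ independently, each by choosing a uniform edge at $w$ and then a uniform clone of its left endpoint. Each $c_i$ is uniform over all clones, so

$$\mathbb E\sum_{i=1}^D|Y(c_i)|\le D\beta k/k_1\le(D+1)\beta .$$

By Markov's inequality, this sum is at most $T$ with probability at least $1/(D+2)$. In that event, two of the sets $\pi_{e_i}(Y(c_i))$ intersect. Otherwise Fact A.2 would give an uncovered element. By symmetry, with probability at least $1/((D+2)D^2)$, the lists $Y(c_1)$ and $Y(c_2)$ have size at most $T$ and intersecting projections.

Now draw $y_i$ uniformly from $Y(c_i)$, independently for $i=1,2$, using a fixed label if the list is empty. Let $\mu_w(y)=\Pr[\pi_{e_1}(y_1)=y\mid w]$. Given $w$, the two projections are independent and identically distributed. Hence

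$$\mathbb E_w\max_y\mu_w(y)\ \ge\ \mathbb E_w\sum_y\mu_w(y)^2\ \ge\ \frac1{(D+2)D^2T^2}.$$

Label each right vertex $w$ by a maximizer of $\mu_w$. Label each left vertex by choosing a uniform clone and drawing from its list as above. The expected fraction of satisfied edges is $\mathbb E_w\max_y\mu_w(y)$. ∎

### A.3 Embedding into Partitions

Each set will be represented by a star. A seed set *touches* a star if it contains any node of it. It is *covering* if the stars it touches represent a set cover.

**Lemma A.4.** *Take the set system of Lemma A.3 and integers $2\le r\le n$ with $\Gamma\ge s^4$. In time polynomial in $n$, one can construct an RFIM instance with $n$ nodes, budget $k$, at most $r$ communities per partition, and $l\le n(sk)^D|\mathcal Z|$, that has the following property. If the system has a cover with at most $k$ sets, then every non-covering $S$ with $|S|\le\beta k$ satisfies*

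$$\rho(S)\le O(s^3/\Gamma)\,\rho^\circ .$$

*Proof.* By (3), $k<k^*$. Also $\beta\le s$. We first choose a star size $J$ and a size $M$.

*Case I: $\Gamma=\Gamma_1$.* Let $t=\min\{r-1,\lfloor k^*\rfloor\}$ and $t'=\max\{t,k\}$. Then $t_0/2\le t'\le k^*$, and $(n/t')^{1-\alpha}\ge k^*\ge t$. Let $J$ be the least multiple of $t$ that is at least $(n/t')^{1-\alpha}$, so that $J\le2(n/t')^{1-\alpha}$. Let $M=n$. We obtain $(M/J)^{1-\alpha}\ge X(t')/2\ge k\Gamma/4$.

*Case II: $\Gamma=\Gamma_2>\Gamma_1$.* Here $r>k^*$, since otherwise $\Gamma_1\ge X(r)/k\ge\Gamma_2$. In particular, $r\ge3$. Let

$$J=\lceil(n/r)^{1-\alpha}\rceil,\qquad h=\lfloor\beta k\rfloor+1,\qquad M=\lfloor n/(2h)\rfloor .$$

We have $h\le2sk$ and $n/k\ge(n/k)^{1-\alpha}\ge k\Gamma_2\ge s^4$. Hence $M\ge n/(8sk)$. This gives $(M/J)^{1-\alpha}\ge X(r)/(16sk^{1-\alpha})=k\Gamma/(16s)$.

Put $U=M^{1-\alpha}J^\alpha$. In both cases $M/J\ge U/J\ge k\Gamma/(16s)$, and therefore

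$$skJ\le\frac{16s^2}{\Gamma}\,U\le\frac U2\le\frac M2.\tag{5}$$

*The graph.* For each set, create a center with edges of probability $1$ to $J-1$ private leaves. By (5), the stars use at most $skJ\le M/2\le n/2$ nodes. The remaining nodes are isolated *fillers*.

*The partitions.* For an element $\omega$, call a star an $\omega$-star if its set contains $\omega$. In each partition associated with $\omega$, all other stars form a single community. Its contribution is at most its size, which is at most $skJ$. The rest of the partition depends on the case. Empty communities are omitted.

- In Case I, there is one partition for each $\omega$. It has $t$ *target* communities. Divide the fillers among them as evenly as possible, and give each target $J/t$ nodes of every $\omega$-star. Each target has between $n/(4t)$ and $2n/t$ nodes.
- In Case II, fix $h$ disjoint blocks of $M$ fillers. There is one partition for each pair of an element $\omega$ and a block $H$. Its only target consists of $H$ and the $\omega$-stars. Divide the other fillers into $r-2$ communities of size at most $\lceil n/(r-2)\rceil\le4n/r$.

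Each partition has at most $r$ communities, and its targets contain at most $2M$ nodes in total. Fix a partition $P_q$ associated with $\omega$.

*Seeds in stars.* Let $A$ be any set of star nodes. It activates at most $DsJ$ nodes in the targets. By Hölder's inequality,

$$\sigma_q(A)\le skJ+(2M)^{1-\alpha}(DsJ)^\alpha\le skJ+2DsU.\tag{6}$$

If $A$ touches no $\omega$-star, then $\sigma_q(A)\le skJ$. If $A$ contains the center of an $\omega$-star, then

$$\sigma_q(A)\ge U/4.\tag{7}$$

Indeed, the targets contribute at least $t(n/(4t))^{1-\alpha}(J/t)^\alpha$ in Case I, and at least $M^{1-\alpha}J^\alpha$ in Case II.

*Seeds among fillers.* Let $F$ be a set of at most $\beta k$ fillers. In Case I,

$$\sigma_q(F)\le(2n/t)^{1-\alpha}\min\{|F|,\,t^{1-\alpha}|F|^\alpha\}\le2\beta k(n/t')^{1-\alpha}\le2skJ.\tag{8}$$

The middle step uses the first term of the minimum when $t\ge k$, and the second when $t<k$. In Case II,

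$$\sigma_q(F)\le 2M^{1-\alpha}|F\cap H|^\alpha+|F|(4n/r)^{1-\alpha}\le2M^{1-\alpha}|F\cap H|^\alpha+4skJ.\tag{9}$$

*The optima $\mathrm{OPT}_q$.* Suppose there is a cover with at most $k$ sets. Then every element has an $\omega$-star. Let $U'=0$ in Case I, and $U'=M^{1-\alpha}\min\{k,M\}^\alpha$ in Case II.

Seeding an $\omega$-star, or seeding inside $H$, gives $\mathrm{OPT}_q\ge\max\{U/4,U'\}$. Conversely, split any $k$-set into star nodes and fillers. Subadditivity with (6), (8) and (9) gives $\mathrm{OPT}_q\le2DsU+2U'+5skJ$. Using (5), we conclude that

$$\max_q\mathrm{OPT}_q\le O(s)\min_q\mathrm{OPT}_q .$$

*The gap.* By (7), seeding the centers of the cover gives $\rho^\circ\ge U/(4\max_q\mathrm{OPT}_q)$.

Now let $S$ be non-covering with $|S|\le\beta k$. For some $\omega$, it touches no $\omega$-star. In Case II, it also misses some block, since $h>\beta k$. The corresponding partition has $\sigma_q(S)\le5skJ$. Therefore

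$$\frac{\rho(S)}{\rho^\circ}\le\frac{20skJ}{U}\cdot\frac{\max_q\mathrm{OPT}_q}{\min_q\mathrm{OPT}_q}=O(s^3/\Gamma),$$

where the last step uses (5). ∎

### A.4 Completing the Proof

Given an instance from Fact A.1, apply Lemmas A.3 and A.4. Run an RFIM algorithm that uses at most $\beta k$ seeds and achieves a factor $o(\Gamma/s^3)$. Accept exactly when its output is covering.

If the value is $1$, Lemma A.4 forces acceptance. If the value is at most $1/\log^3s$, then Lemma A.3 excludes any cover with $\beta k$ sets, because $T=O(\log s)$. So the procedure rejects. With a randomized algorithm, its error is one-sided. It remains to choose the parameters.

*Part (a).* We may assume $\varepsilon<\theta$. Let $n=s^a$ for an integer constant $a\ge\max\{2/\kappa,5/\varepsilon\}$. Then $k\ge s^2$, $\Gamma\ge s^4$ and $n^{\theta-\varepsilon}=o(\Gamma/s^3)$. Take $\beta=D^2\ln n=O(\log s)$. By Fact A.2,

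$$\ln l\le(2D+1)\ln n+\frac{T}{D-1}+o(\ln n)\le\Big(\frac{2D+1}{D^2}+\frac{D+2}{D-1}+o(1)\Big)\beta .$$

The coefficient of $\beta$ approaches $1$ as $D$ grows. So a large constant $D$ gives $\max\{1,(1-\delta)\ln l\}\le\beta$, and the algorithm uses at most $\beta k$ seeds. The whole construction has size polynomial in $s$.

*Part (b).* Take $D=2$ and the given constant $\beta$. Fact A.1 maps a 3-SAT formula of size $N$ to an instance of size $s$, where we may assume $N\le s\le N^{c_0}$ for an absolute constant $c_0$. Let $n=2^{\lceil\sqrt N\rceil}$. For large $N$, we have $k\ge s^2$, $\Gamma\ge s^4$ and $s\le(\log_2n)^{2c_0}$. With $C=8c_0$, the factor $n^\theta/\log^Cn$ is $O(\Gamma/s^4)$. The procedure decides the formula in time $n^{O(1)}=2^{O(\sqrt N)}$, contradicting ETH. ∎

## Appendix B: Proofs for the Algorithms

### B.1 Proof of Lemma 3.1

In part 1, the first two inequalities hold because $p_u(S)\in[0,1]$, with $p_u(S)=1$ for $u\in S$. Hölder's inequality within each community gives $W\le\sigma_q$. Hölder's inequality across communities gives $\sigma_q\le n^{1-\alpha}\mathrm{Inf}^{\alpha}$.

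For part 2, let $\Delta_C=\sum_{u\in C}p_u(v\mid S)$. Subadditivity of $x\mapsto x^\alpha$ and Hölder's inequality give

$$\sigma_{\mathcal C}(v\mid S)\le\sum_{C\in\mathcal C}|C|^{1-\alpha}\Delta_C^\alpha\le M^{1-\alpha}\,\mathrm{Inf}(v\mid S)^\alpha .$$

For part 3, fix $C$ and raise the terms of $\sum_{u\in C}p_u(S)$ to their new values one at a time. When the term of $u$ is raised, the current sum is at least $p_u(S)$. By concavity, the $\alpha$-th power of the sum grows by at most $p_u(S\cup\{v\})^\alpha-p_u(S)^\alpha$. Multiply by $|C|^{1-\alpha}\le z^{1-\alpha}$ and sum over $u$ and $C$. ∎

### B.2 Proof of Lemma 4.3

Let $R$ denote the random set before any reset. Implicit constants may depend on $\alpha$ and $\varepsilon$.

**Claim.** *Let $\mathcal C\subseteq P_q$ contain $M$ nodes in total and have average community size at least $n/t$. If $\xi M\ge32L$, then with probability at least $1-e^{-L}$,*

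$$\Big(\frac{M}{\sigma_q(R)}\Big)^{1-\alpha}b^{-\alpha}=O\Big(\frac{X(\max\{k,t\})}{k}\Big).\tag{10}$$

*Proof.* Let $z=\lceil\frac12\min\{n/t,1/\xi\}\rceil$. Cut each community of $\mathcal C$ into as many pieces of size $z$ as possible. Each community leaves fewer than $n/(2t)$ nodes unused, and there are at most $Mt/n$ communities. So there are at least $M/(2z)$ pieces.

We have $\xi z\le\frac12+\xi\le1$. Thus $R$ hits each piece independently with probability at least $1-e^{-\xi z}\ge\xi z/2$. The expected number of hit pieces is at least $\xi M/4$. By the Chernoff bound, at least $\xi M/8$ are hit, except with probability $e^{-\xi M/32}\le e^{-L}$.

A community with $j$ hit pieces has at least $jz$ nodes and at least $j$ seeds. It contributes at least $jz^{1-\alpha}$. Hence

$$\sigma_q(R)\ge\frac{\xi M}{8}z^{1-\alpha}=\Omega\Big(\frac{kM}{n}\Big(\frac{n}{\max\{k,t\}}\Big)^{1-\alpha}\Big).$$

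Rearranging gives (10). ∎

Call a community *large* if it has more than $n/k^*$ nodes, and *small* otherwise. Let $M_q$ be the total size of the large communities of $P_q$. For each $q$, apply the claim to all of $P_q$ with $t=r$. This is allowed because $\xi n=b/2\ge32L$. If $\xi M_q\ge32L$, also apply it to the large communities with $t=k^*$.

The Chernoff bound gives $\Pr[|R|>b]\le e^{-b/6}\le e^{-L}$. So, with probability at least $1-(2l+1)e^{-L}\ge1-3/(4n)$, all these applications succeed and $R\subseteq B$. Assume this event.

Fix $q$ and $v$, and put $\sigma=\sigma_q(B)\ge\sigma_q(R)$. By (2) and Lemma 3.1(1), both $\mathrm{Inf}(v\mid B)$ and $W(v\mid B)$ are at most $\sigma/b$. For any $\mathcal C\subseteq P_q$ with $M$ nodes in total, Lemma 3.1(2) then gives

$$\frac{\sigma_{\mathcal C}(v\mid B)}{\sigma}\le\Big(\frac M\sigma\Big)^{1-\alpha}b^{-\alpha}.\tag{11}$$

Suppose first that $r\le\max\{k,k^*\}$. Then $t_0=\max\{k,r\}$. Applying (10) and (11) to all of $P_q$ gives $\sigma_q(v\mid B)/\sigma=O(\Gamma_1)$.

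Now suppose that $r>\max\{k,k^*\}$, so $t_0=\max\{k,k^*\}$. We bound the contributions to $\sigma_q(v\mid B)/\sigma$ separately.

- By Lemma 3.1(3), the small communities contribute at most $(n/k^*)^{1-\alpha}/b=X(k^*)/b=O(\Gamma_1)$.
- If $\xi M_q\ge32L$, then by (10) and (11) the large communities contribute $O(X(t_0)/k)=O(\Gamma_1)$.
- Otherwise $M_q/n=O(L/k)$. Apply (11) to the large communities and (10) to all of $P_q$. The large communities contribute at most

$$\Big(\frac{M_q}{n}\Big)^{1-\alpha}\Big(\frac n\sigma\Big)^{1-\alpha}b^{-\alpha}=O\Big(\Big(\frac Lk\Big)^{1-\alpha}\frac{X(r)}k\Big)=O(L^{1-\alpha}\Gamma_2).$$

Adding the contributions proves the lemma. ∎

### B.3 Proof of Lemma 4.4

Pad the promised set to exactly $k$ nodes, and let $v$ be uniform in it. Fix the current set $A$ and an index $q\in Q$. Put $d=1-f_q(A)$ and $\Delta=f_q(v\mid A)$. Monotonicity and submodularity give $\mathbb E\Delta\ge d/k$. Let $a=(1-\varepsilon)\nu/k\le1$.

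If $d\ge\varepsilon$, then $y=\nu\Delta/d\le\nu\lambda/\varepsilon=\varepsilon$. Hence

$$(d-\Delta)^\nu\le d^\nu e^{-y}\le d^\nu\big(1-(1-\varepsilon)y\big),$$

and so $\mathbb E(d-\Delta)^\nu\le(1-a)d^\nu$. If $d<\varepsilon$, then $(d-\Delta)^\nu\le d^\nu\le(1-a)d^\nu+a\varepsilon^\nu$.

Summing over $q$ gives $\mathbb E\,\Phi(A\cup\{v\})\le(1-a)\Phi(A)+al\varepsilon^\nu$. The greedy choice does at least as well as this expectation. Since $\Phi(\emptyset)\le l$, after $m$ steps we have $\Phi(A)\le l(e^{-am}+\varepsilon^\nu)$. Thus, for every $q\in Q$,

$$1-f_q(A)\le\Phi(A)^{1/\nu}\le l^{1/\nu}\big(e^{-(1-\varepsilon)m/k}+\varepsilon\big).$$

Finally, $l^{1/\nu}\le e^\varepsilon$. ∎

### B.4 Proof of Theorem 4.1

Choose $C$ so that $k\ge CL$ implies $b\ge64L$ and $\nu\le k$. Then also $m\ge(\beta-4\varepsilon)k$. Every candidate set has at most $3b+m\le\beta k$ nodes. Assume the event of Lemma 4.3.

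By Lemma 3.1(1), $1/n\le\rho^\circ\le1$. So some value $\tau$ in step 5 lies in $[(1-\varepsilon)\rho^\circ,\rho^\circ]$. Consider that iteration.

Since $g_q\le\mathrm{OPT}_q$, an optimal robust seed set has $f_q=1$ for all $q\in Q$. By the definition of $Q$ and submodularity, these functions have marginal gains at most $\lambda$. Lemma 4.4 gives

$$\sigma_q(S_\tau)\ge\big(1-e^{-\beta}-O(\varepsilon)\big)\tau g_q\qquad\text{for }q\in Q.$$

For $q\notin Q$, some node $v$ satisfies $\lambda\tau g_q<\sigma_q(v\mid B)\le\Lambda\sigma_q(B)$. Hence $\sigma_q(S_\tau)\ge(\lambda/\Lambda)\tau g_q$.

The output $S$ scores at least as well as $S_\tau$ in step 6. Since $g_q\ge(1-1/e)\mathrm{OPT}_q$,

$$\rho(S)\ge(1-1/e)(1-\varepsilon)\min\{1-e^{-\beta}-O(\varepsilon),\ \lambda/\Lambda\}\,\rho^\circ .$$

Here $\lambda/\Lambda=\Omega(1/(\Gamma L^{2-\alpha}))$. The sampling of Section 4.4 costs a further factor $1-O(\varepsilon)$ and adds $1/(4n)$ to the failure probability. Rescaling $\varepsilon$ completes the proof. ∎

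### B.5 Proof of Proposition 4.5

We may assume $\varepsilon\le1/8$. Let $j=\lceil L/(\varepsilon\ln n)\rceil$. If $k\le2j$, there are at most $n^{2j}\le n^2(4nl)^{2/\varepsilon}$ seed sets of size $k$. Enumerating them solves the sampled instance exactly.

Otherwise, let $S$ consist of $j$ independent uniform nodes and the nodes chosen in $k-j\ge k/2$ greedy steps for $\mathrm{Inf}$.

In any partition, the communities smaller than $n^{1-\varepsilon}/r$ contain at most $n^{1-\varepsilon}$ nodes in total. All $j$ random nodes fall in them with probability at most $n^{-\varepsilon j}\le e^{-L}$. So, with probability at least $1-1/(4n)$, every $q$ satisfies $\sigma_q(S)\ge n^{-\varepsilon}(n/r)^{1-\alpha}$.

By (2) and submodularity, every $k$-set has influence at most $3\,\mathrm{Inf}(S)\le3\sigma_q(S)$. Lemma 3.1(1) now gives

$$\frac{\mathrm{OPT}_q}{\sigma_q(S)}\le3\Big(\frac{n}{\sigma_q(S)}\Big)^{1-\alpha}\le3n^\varepsilon X(r).$$

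Since $\rho^\circ\le1$, this and Section 4.4 prove the proposition. ∎
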